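# Instance-Optimal Smooth Partial Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

Organizations that select by partial lottery want each candidate's chances to respond gradually to review scores. Goldberg, Fanti and Shah (2026) formalized this as $L$-smoothness and showed that the Clipped Linear Lottery has near-optimal worst-case regret. They suggested that a lottery might improve by adapting to the local sensitivity of the observed reviews. We show that this depends on one design choice: whether equal aggregate scores must receive equal chances. If they must, adaptation gains almost nothing. For the mean, the median and every trimmed mean of $m$ reviews, no such $L$-smooth rule beats the Clipped Linear Lottery on *any* review matrix by more than $m\min\{L/4,D^2/L\}$ in total utility, where $D$ is the Lipschitz constant of the score. This bound is sharp, and it does not depend on the number of candidates or awards. If equal scores may receive different chances, full adaptation is possible. We construct the *Mirror Lottery*, which is $L$-smooth for every continuous scoring function. On every review matrix, its regret is within a universal constant factor of the local minimax regret at the same $L$. On explicit instances it has zero regret, while every smooth rule that treats equal scores equally has regret linear in the number of awards.

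## 1 Introduction

In research funding, admissions and conference reviewing, a decision maker combines several reviews into one score per candidate and makes $k$ awards among $n$ candidates. A partial lottery randomizes this decision so that it depends less on small score differences. Goldberg, Fanti and Shah (2026), henceforth GFS, observed that deployed lotteries can still react sharply to a single review. They proposed *smoothness*: changing the reviews by a total of $\delta$ should change the selection probabilities by a total of at most $L\delta$. Their Clipped Linear Lottery is smooth, and its worst-case regret matches their lower bound up to a factor of $1-k/n$.

A funder, however, cares about the reviews it actually received. The slope of the Clipped Linear Lottery is set by the largest influence that one review could ever have, which can be very cautious. If a panel is unanimous, for example, no single reviewer can move the median at all. GFS therefore suggest calibrating lotteries to local or smooth sensitivity, as in differential privacy. They also leave open the treatment of scores that are not globally Lipschitz.

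We determine how much such adaptation can gain. The answer depends on whether the lottery is a *single-curve* rule, meaning that candidates with the same score have the same selection probability. The curve from scores to probabilities may depend on all the reviews in any way. The class therefore includes clipped linear rules with a data-dependent slope and softmax rules with a data-dependent temperature.

Our **primary contributions** are:

1. **A sharp lower bound on every instance.** For trimmed means, the Clipped Linear Lottery is optimal among smooth single-curve rules on every review matrix, up to an additive constant independent of $n$ and $k$ (Theorem 1). We determine the best such constant (Theorem 2). In particular, tuning a common slope or temperature to the data cannot gain more than this constant.

2. **The optimal curve for every continuous score.** For an arbitrary continuous scoring function, we identify a rescaling under which the Clipped Linear Lottery is optimal among smooth single-curve rules on every instance, up to $o(n)$ (Theorem 4).

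3. **Design and analysis of the Mirror Lottery.** We give a smooth rule that uses how firmly each candidate's reviews support their score. On every instance it competes, within a factor of $38$, with the best equally smooth rule designed for a neighborhood of that instance (Theorem 8). No Lipschitz assumption is needed.

4. **Separation of the two designs.** Already for the median of three reviews, the Mirror Lottery can have zero regret on an instance where every smooth single-curve rule suffers essentially the full worst-case regret (Proposition 9).

## 2 Related Work

**Partial Lotteries.** Heyard et al. (2022) and Goldberg et al. (2025) design lotteries from interval estimates of quality. Our model is that of GFS, which is the closest earlier work. For mean scores, they bound the regret of the Clipped Linear Lottery by $k(1-k/n)/(2mL)$. For $L\ge(1-k/n)/m$, they show that every $L$-smooth rule has regret at least $k(1-k/n)^2/(2mL)$ on *some* matrix. Our lower bounds apply to each matrix separately. We reuse their argument for proving smoothness (Lemma 11).

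**Smooth Selection and Individual Fairness.** The clipped linear form appears as sparsemax (Martins and Astudillo, 2016) and Rankmax (Kong et al., 2020). Epasto et al. (2020) study worst-case tradeoffs between approximation and smoothness for $k=1$. Bairaktari et al. (2021) prove that the clipped linear form is instance-optimal under Individual Fairness (Dwork et al., 2012), which directly bounds the slope of the curve. This does not give our result. Even for mean scores, smoothness bounds the slope between two candidates only by *twice* the slope of the Clipped Linear Lottery.

**Instance-Adaptive Privacy.** Nissim et al. (2007) introduced smooth sensitivity. Raskhodnikova and Smith (2016) and Farias et al. (2020) use candidate-specific sensitivities for private selection. Asi and Duchi (2020) analyze inverse sensitivity, the distance to an input with a prescribed output. They prove instance optimality both within a restricted class of mechanisms and in a local minimax sense, allowing a larger privacy parameter than the benchmark.

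We borrow inverse sensitivity and these two viewpoints on optimality. We also use the Lipschitz envelope of McShane (1934) and independent binary perturbations in the manner of Assouad (1983). To our knowledge, the carrier argument of Section 4 and the reflection rule of Section 5 are new.

## 3 Problem Formulation

**Selection Rules.** A funder selects $k$ of $n$ candidates, where $1\le k<n$. Candidate $i$ has a row $X_i\in[0,1]^m$ of reviews, and these rows form the review matrix $X$. A *rule* $p$ maps review matrices to
$$\mathcal C=\Big\{p\in[0,1]^n:\sum_i p_i=k\Big\}.$$
Each point of $\mathcal C$ is the vector of marginals of a lottery over $k$-sets (Madow, 1949). Following GFS, for $L>0$ a rule is *$L$-smooth* if
$$\|p(X)-p(X')\|_1\le L\|X-X'\|_{1,1}\qquad\text{for all }X,X',$$
where $\|\cdot\|_{1,1}$ is the sum of absolute entries. Throughout, $\alpha=L/2$, and distances between rows are in $\ell_1$.

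**Utility and Regret.** A continuous function $u:[0,1]^m\to[0,1]$ gives candidate $i$ the score, or *utility*, $u_i=u(X_i)$. Let $\mathrm{OPT}(X)$ be the sum of the $k$ largest utilities. The regret of $p$ at $X$ is
$$\mathrm{Reg}(p;X)=\mathrm{OPT}(X)-\sum_i p_i(X)u_i .$$

For $0\le 2h<m$, the *$h$-trimmed mean* discards the $h$ highest and $h$ lowest reviews and averages the rest. Its Lipschitz constant is $D=1/(m-2h)$. The mean and the median are special cases. For these utilities, the *Clipped Linear Lottery* is
$$q_i(X)=\mathrm{clip}\big((\alpha/D)u_i+b\big),$$
where $\mathrm{clip}$ truncates to $[0,1]$ and $b$ makes the sum equal $k$.

**Two Benchmarks.** Some constant rule has zero regret on any given matrix. An instance-wise comparison must therefore restrict the competing rules or test them on nearby matrices too. We consider both options.

**Definition (Single-curve rule).** A rule is *single-curve* if, on every matrix $X$, $u_i=u_j$ implies $p_i(X)=p_j(X)$.

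For trimmed means, a smooth rule that never gives a strictly higher score a lower probability is single-curve. To see this, break a tie slightly in each direction and use continuity. Thus the condition follows from the property that GFS call quality awareness.

**Definition (Local minimax regret).** Let $\mathcal N(X)$ be the set of matrices $X'$ with $\|X_i'-X_i\|_1\le 2/L$ for every $i$. Define
$$\mathcal M(X)=\inf_{\tilde p\ L\text{-smooth}}\ \max_{X'\in\mathcal N(X)}\mathrm{Reg}(\tilde p;X').$$

Here $\tilde p$ may be designed with knowledge of $X$, and it need not be single-curve.

## 4 Optimal Single-Curve Lotteries

Section 4.1 gives the lower bound for trimmed means, and Section 4.2 shows that it is tight. Section 4.3 treats general utilities.

### 4.1 Regret Lower Bound

**Theorem 1 (Lower bound on every instance).** *Let $u$ be a trimmed mean and let $p$ be an $L$-smooth single-curve rule. For every review matrix $X$,*
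$$\mathrm{Reg}(p;X)\ \ge\ \mathrm{Reg}(q;X)-\Delta,\qquad\text{where }\ \Delta=m\min\Big\{\frac L4,\frac{D^2}{L}\Big\}.$$

The quantity $\Delta$ bounds the gain summed over all $k$ awards. It is at most $1/(mL)$ for the mean and at most $m/L$ for the median. For example, take the mean of three reviews, $L=1$, and $371$ awards among $3{,}710$ candidates. The worst-case regret of $q$ is about $56$. No smooth single-curve rule improves on $q$ by more than $1/3$ on any input.

The proof is in Appendix A.2. We bound the advantage of $p$ using a weighted sum of its probabilities over the lottery pool of $q$. The lowest candidate in the pool, whom we call the *carrier*, then moves upward through the pool. Whenever the carrier ties with another candidate, their probabilities agree, so the carrier can take over that candidate's weight without changing the sum. At the top, all the weights have cancelled. Smoothness bounds the change along the way, and the leading term is exactly the value attained by $q$.

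This also explains why robust reviews do not help a single-curve rule. A change to one candidate's reviews is enough to create a fragile score, and that candidate can then probe the whole curve.

### 4.2 Tightness

**Theorem 2 (The constant is sharp).** *For every trimmed mean, every $L>0$ and $n=2k$, there are an $L$-smooth single-curve rule $p$ and a matrix $X$ with*
$$\mathrm{Reg}(p;X)\le \mathrm{Reg}(q;X)-\frac{\Delta}{(1+mD/k)^2}.$$
*On every matrix, the probabilities of this rule are nondecreasing in utility.*

Hence $\Delta$ is the smallest constant for which Theorem 1 holds for all $n$ and $k$. The rule, given in Appendix A.3, slightly widens the gap at the funding line when the reviews on its two sides are well separated.

For the mean, symmetrization extends Theorem 1 to all smooth rules (Appendix A.4).

**Corollary 3 (Mean utility).** *Let $u$ be the mean and let $p$ be any $L$-smooth rule. For every $v\in[0,1]^n$, some matrix $X$ whose utilities are a permutation of $v$ satisfies $\mathrm{Reg}(p;X)\ge\mathrm{Reg}(q;X)-1/(mL)$.*

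As one special case, let $L\ge1/m$ and let $v$ have $k$ entries $1/(mL)$ and zeros elsewhere. The lower bound becomes $(k(1-k/n)-2)/(2mL)$, so the multiplicative gap in GFS becomes an additive one.

### 4.3 General Utility Functions

A general utility may be much more sensitive at some levels than at others. The following scale measures the cheapest way to pass through each level.

A *route* is a finite sequence of directed line segments in $[0,1]^m$, each starting at the utility at which the previous one ended. Consecutive segments need not share an endpoint. The length of a route is the total $\ell_1$ length of its segments. For $t$ in the range $[u_{\min},u_{\max}]$ of $u$, let
$$\phi(t)=\inf\{\text{length of a route from utility }u_{\min}\text{ to utility }t\}.$$
A single segment shows that $\phi\le m$. The *rescaled* Clipped Linear Lottery is
$$q^\phi_i(X)=\mathrm{clip}\big(\alpha\phi(u_i)+b\big),$$
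where $b$ again makes the sum equal $k$.

**Theorem 4 (Optimal curve for continuous utilities).** *The rule $q^\phi$ is $L$-smooth and single-curve. Suppose that a route from $u_{\min}$ to $u_{\max}$ has $N$ segments and length at most $\min\{m,\phi(u_{\max})+\varepsilon\}$. Then every $L$-smooth single-curve rule $p$ satisfies, on every $X$,*
$$\mathrm{Reg}(p;X)\ge\mathrm{Reg}(q^\phi;X)-N-\alpha m(N+1)-\alpha\varepsilon n .$$

Such a route exists for every $\varepsilon>0$, and it does not depend on $n$. For fixed $u$ and $L$, the possible gain is therefore $o(n)$, uniformly in $k$ and $X$. It is $O(1)$ if a shortest route exists. The proof uses one carrier for each segment (Appendix A.5).

For example, consider the geometric mean $u(x)=(\prod_jx_j)^{1/m}$, which is not Lipschitz for $m\ge2$. The product $u^m$ is $1$-Lipschitz, so $\phi(t)\ge t^m$. The segment from $(0,1,\dots,1)$ to $(t^m,1,\dots,1)$ gives equality. Thus the optimal curve is clipped linear in the *product* of the reviews, up to an additive $1+Lm$.

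## 5 Optimal Adaptive Lottery Design

We now allow candidates with equal scores to have different probabilities.

### 5.1 Mirror Lottery

Fix a tentative funding line $\tau$. A score $u(x)>\tau$ has the mirror image $2\tau-u(x)$ below the line. We give the row $x$ a claim to funding proportional to the change in reviews needed to reach that image. We then take the smallest $\alpha$-Lipschitz function that honors every claim, and move the line until the budget is met.

> **Algorithm 1: Mirror Lottery**
>
> **Input:** Reviews $X$, continuous utility $u$, smoothness $L=2\alpha$, budget $k$.
>
> 1. For $t\in\mathbb R$ and each row $x$, define the claim
> $$\lambda_t(x)=\min\big\{1,\ \alpha\,\mathrm{dist}\big(x,\{y\in[0,1]^m:u(y)\le 2t-u(x)\}\big)\big\},$$
> where the distance to the empty set is infinite.
> 2. Define $f_t(z)=\sup_{x\in[0,1]^m}\{\lambda_t(x)-\alpha\|x-z\|_1\}$.
> 3. Set $\tau=\inf\{t:\sum_if_t(X_i)\le k\}$.
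> 4. Choose a convex combination $f$ of the one-sided limits $f_{\tau-}$ and $f_{\tau+}$ with $\sum_if(X_i)=k$.
> 5. Return $p^{\mathrm M}_i(X)=f(X_i)$.

For $m=1$, $u(x)=x$ and $t\in[1/L,1-1/L]$, step 2 gives $f_t(z)=\mathrm{clip}(\frac12+\alpha(z-t))$, which is the clipped linear form.

### 5.2 Smoothness

**Theorem 5 (Smoothness of the Mirror Lottery).** *For every continuous utility, the Mirror Lottery is well defined and $L$-smooth.*

Each departure from the funding line is justified by a nearby set of reviews.

**Proposition 6 (Mirror property).** *Write $p=p^{\mathrm M}(X)$ and let $\tau$ be as in step 3.*

1. *If $u_i>\tau$ and $p_i<1$, some row of utility $2\tau-u_i$ is within distance $p_i/\alpha$ of $X_i$.*
2. *If $u_i<\tau$ and $p_i>0$, some row of utility $2\tau-u_i$ is within distance $(1-p_i)/\alpha$ of $X_i$.*

**Corollary 7 (Ex post guarantee).** *Suppose $u_i>u_j$, $p_i^{\mathrm M}(X)<1$ and $p_j^{\mathrm M}(X)>0$. Then the two candidates can be made to tie by changing the reviews of just one of them by a total of less than $2/L$.*

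In particular, the conclusion holds whenever the lottery can select $j$ and reject a better candidate $i$. All three statements are proved in Appendix A.6.

### 5.3 Regret

**Theorem 8 (Local minimax optimality).** *For every continuous utility, all $n,k,m,L$, and every review matrix $X$,*
$$\mathrm{Reg}(p^{\mathrm M};X)\le38\,\mathcal M(X).$$

Equivalently, if the Mirror Lottery has regret $r$ at $X$, then every $L$-smooth rule has regret at least $r/38$ somewhere in $\mathcal N(X)$. Taking the supremum over $X$ shows that the Mirror Lottery is also minimax optimal, within this factor, for every continuous utility.

The proof is in Appendix A.7. Proposition 6 gives each doubtful candidate a segment of rows that crosses the funding line. We let some candidates flip independently between high and low points of their segments. We hold the others at intermediate points, where they absorb fluctuations in the number of high scores. Independence lets us apply smoothness to one candidate at a time, which is why the comparison holds at the same $L$. The construction and proof also apply unchanged when each candidate has their own utility function and number of reviews.

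The radius $2/L$ in the benchmark is optimal up to a factor of four. Take $n=2$, $k=m=1$, $u(x)=x$ and $L\ge1$, and consider any radius $\rho<1/(2L)$. For $2\rho<\delta<1/L$, the benchmark with radius $\rho$ vanishes at both $(\delta,0)$ and $(0,\delta)$. Zero regret at both matrices would require $2\le2L\delta$, which is false.

## 6 Comparison of the Two Designs

We compare the designs on instances with unanimous reviews. Write $X(a,a')$ for a matrix in which $k$ rows are constantly $a$ and the others are constantly $a'$.

**Proposition 9 (Separation).** *In each case below, the Mirror Lottery has zero regret, and every $L$-smooth single-curve rule has at least the stated regret.*

| Utility | Smoothness | Matrix | Single-curve regret is at least |
|---|---|---|---|
| Median, odd $m\ge3$ | $L\ge1$ | $X(1/L,0)$ | $\dfrac{k(1-k/n)}{2L}-\dfrac mL$ |
| Geometric mean, $m\ge2$ | $L=8$ | $X(\frac12,\frac14)$ | $(1-2^{2-m})\dfrac{k(1-k/n)}4-(1+8m)$ |

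*In the first case, $\mathcal M(X)=0$ if $m\ge7$.*

The proof is in Appendix A.8. In the first case, the leading term is the worst-case regret of the Clipped Linear Lottery. For $m\ge7$ and $k(1-k/n)>2m$, it follows that no smooth single-curve rule satisfies Theorem 8 with any finite constant.

In the second case, $k(1-k/n)/4$ is the regret of ignoring the reviews. With ten reviews, a fixed acceptance rate and $n\to\infty$, single-curve rules remove less than $0.4\%$ of that regret. The Mirror Lottery removes all of it.

## 7 Discussion

A funder that wants probabilities to follow one curve of the aggregate score has almost nothing to gain beyond the Clipped Linear Lottery on the scale $\phi$. This holds on each dataset, however robust its reviews are. A funder willing to distinguish firm scores from fragile ones can gain an amount proportional to its budget, and the Mirror Lottery adapts optimally up to a constant factor.

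**Limitations.** Each utility depends only on the candidate's own reviews, which excludes calibration across candidates. The additive terms in Section 4 can matter when there are few awards. We have not optimized the constant $38$. Algorithm 1 involves optimization over rows, and we make no claim about its running time for general utilities. Our comparisons are analytical.

**Future work.** It would be useful to find the best constant in Theorem 8 and to measure the Mirror Lottery's gain on real reviews. Another question is how much adaptation is possible when the probabilities of tied candidates may differ by at most a prescribed amount.

# Appendices

## A Proofs

### A.1 Preliminary Lemmas

Write $\mathrm{osc}(w)=\max_iw_i-\min_iw_i$. When the matrix is fixed, $u$ also denotes its vector of utilities.

**Lemma 10.** *If $p$ is $L$-smooth, then for every $w\in\mathbb R^n$,*
$$|w^\top(p(X)-p(X'))|\le\alpha\,\mathrm{osc}(w)\,\|X-X'\|_{1,1}.$$

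*Proof.* The entries of $p(X)-p(X')$ sum to zero. We may therefore shift $w$ by a constant so that $\|w\|_\infty=\mathrm{osc}(w)/2$, and apply Hölder's inequality. ∎

The next lemma is the smoothness argument of GFS in a general form.

**Lemma 11.** *Let $\mathcal F$ be a family of $\alpha$-Lipschitz functions from rows to $[0,1]$ that is totally ordered pointwise. Suppose that for each $X$ some $f\in\mathcal F$ has $\sum_if(X_i)=k$. Then $p_i(X)=f(X_i)$ is a well-defined $L$-smooth rule.*

*Proof.* Let $f$ and $f'$ meet the budget at $X$ and $X'$. Since they are comparable,
$$\sum_i|f(X_i')-f'(X_i')|=\Big|\sum_if(X_i')-k\Big|\le\sum_i|f(X_i')-f(X_i)|\le\alpha\|X-X'\|_{1,1}.$$
The triangle inequality gives $\sum_i|f(X_i)-f'(X_i')|\le2\alpha\|X-X'\|_{1,1}$. The case $X=X'$ shows that the rule is well defined. ∎

**Lemma 12.** *Let $q\in\mathcal C$ have the form $q_i=\mathrm{clip}(z_i+b)$, where $z_i$ is a nondecreasing function of $u_i$. Let $J$ be any set of candidates. Label $P=\{i\notin J:0<q_i<1\}$ as $1,\dots,s$ in nondecreasing order of utility. Let $\bar u$ be the average utility in $P$, and set*
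$$w_i=u_i-\bar u\ \ (i\in P),\qquad w_i=0\ \ (i\notin P),\qquad W_j=-\sum_{i\le j}w_i\ \ (0\le j\le s).$$
*If $P$ is empty, set $w=0$. Then $0\le W_j\le n$ and $W_0=W_s=0$. Moreover, every $p\in\mathcal C$ satisfies*
$$u^\top(p-q)\le w^\top p-\sum_{j=1}^{s-1}W_j(z_{j+1}-z_j)+|J|.$$

*Proof.* The numbers $w_1\le\dots\le w_s$ lie in $[-1,1]$ and sum to zero, which gives the claims about $W_j$.

Since $q_i$ is a nondecreasing function of $u_i$, we have $u_i\ge\bar u$ when $q_i=1$ and $u_i\le\bar u$ when $q_i=0$. If $P$ is empty, choose any $\bar u\in[0,1]$ with these properties. Now
$$u^\top(p-q)=\sum_i(u_i-\bar u)(p_i-q_i).$$
Terms outside $P\cup J$ are nonpositive, and each term in $J$ is at most $1$. The terms in $P$ sum to $w^\top p-w^\top z$, because $q_i=z_i+b$ on $P$ and $w$ sums to zero. Summation by parts gives $w^\top z=\sum_{j=1}^{s-1}W_j(z_{j+1}-z_j)$. ∎

### A.2 Regret Lower Bound (Theorem 1)

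*Proof.* We bound $\mathrm{Reg}(q;X)-\mathrm{Reg}(p;X)=u^\top(p(X)-q(X))$. Apply Lemma 12 with $J=\emptyset$ and $z=(\alpha/D)u$. If $s\le1$, then $w=0$ and we are done. Otherwise let $R=u_s-u_1$. Since $q_s-q_1<1$, we have $R\le\min\{1,2D/L\}$.

We may assume that $w_s\le R/2$. If not, replace $X$ by $\mathbf 1-X$, the budget by $n-k$, and the rule by $Y\mapsto\mathbf 1-p(\mathbf 1-Y)$. The new rule is $L$-smooth and single-curve. The vectors $u$, $p(X)$ and $q(X)$ are all complemented. Hence $u^\top(p-q)$ is unchanged and the weights change sign.

**Moving the carrier.** Candidate $1$ is the carrier. Sort its reviews as $x_1\le\dots\le x_m$. Set $y_l=x_l$ for $l\le h$ and $y_l=\min\{1,x_l+t\}$ for $l>h$, choosing $t\ge0$ so that $u(y)=u_s$.

For $l>h$, the increments $y_l-x_l=\min\{t,1-x_l\}$ are nonincreasing in $l$. The increments of the $m-2h$ middle reviews average to $R$. Hence each of the top $h$ increments is at most $R$.

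First raise the top $h$ reviews to their values in $y$, and call the resulting matrix $X^1$. No utility changes. Since $\mathrm{osc}(w)=R$, Lemma 10 gives
$$w^\top p(X)\le w^\top p(X^1)+\alpha hR^2.\tag{1}$$

Next move the middle reviews linearly to their values in $y$. The row stays sorted, so its utility rises by $D$ per unit of distance. Let $X^j$ be the matrix at which the carrier has utility $u_j$. Then
$$\alpha\|X^{j+1}-X^j\|_{1,1}=z_{j+1}-z_j.$$

**Collecting the weights.** Let $w^j$ put weight $-W_j$ on the carrier, weight $w_i$ on each $i$ with $j<i\le s$, and zero elsewhere. Thus $w^1=w$ and $w^s=0$.

For $j<s$, all entries of $w^j$ lie in $[-W_j,w_s]$. This is clear if $w_{j+1}\ge0$. If $w_{j+1}<0$, then $-W_j=w_1+\dots+w_j\le w_1\le w_{j+1}$.

At $X^{j+1}$ the carrier ties with candidate $j+1$, so their probabilities agree. Since $-W_j+w_{j+1}=-W_{j+1}$, we get $(w^j)^\top p(X^{j+1})=(w^{j+1})^\top p(X^{j+1})$. Lemma 10 now gives
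$$(w^j)^\top p(X^j)\le(w^{j+1})^\top p(X^{j+1})+(W_j+w_s)(z_{j+1}-z_j).$$
Sum over $j<s$, and use (1) and Lemma 12:
$$u^\top(p(X)-q(X))\le\alpha hR^2+w_s\frac{\alpha R}D\le\alpha R^2\Big(h+\frac{m-2h}2\Big)=\frac{LmR^2}4\le\Delta.\qquad∎$$

### A.3 Tightness (Theorem 2)

*Proof.* For a row $x$, let $g^-(x)$ be the sum of its $m-2h$ middle reviews plus twice the sum of its $h$ lowest reviews. Define $g^+(x)$ in the same way using the $h$ highest reviews. Then $g^-(x)\le m\,u(x)\le g^+(x)$. For each $k$-set $S$, let
$$\beta_S(X)=\frac Dk\Big(\min_{i\in S}g^-(X_i)-\max_{j\notin S}g^+(X_j)\Big)_+ .$$
If $\beta_S>0$, every utility in $S$ strictly exceeds every utility outside $S$. In particular, at most one $\beta_S$ is positive. Put $\sigma=\alpha/D$ and define
$$v=u+\sum_S\beta_S\mathbf 1_S,\qquad p_i(X)=\mathrm{clip}(\sigma v_i+b),$$
with $b$ chosen to meet the budget. On each matrix, $p_i$ is a nondecreasing function of $u_i$.

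**Smoothness.** The vector $p$ is the Euclidean projection of $\sigma v$ onto the polytope $\mathcal C$, so it is continuous and piecewise affine in $X$. By the triangle inequality, it suffices to raise one review of one candidate $i$ at unit speed and show that $\|\dot p\|_1\le L$ away from finitely many breakpoints.

Between breakpoints we may take three things to be fixed: the rank of the review in its row, the pool $P=\{l:0<p_l<1\}$, and the set $S$ with $\beta_S>0$. If there is no such set, choose $S$ arbitrarily. We have $\dot p_l=0$ outside $P$, and
$$\dot p_l=\sigma\big(\dot v_l-\mathrm{avg}_P\,\dot v\big)\qquad(l\in P).$$
We may assume that $P$ is nonempty.

Let $O$ be whichever of $S$ and its complement does not contain $i$. Set $a=|P\cap O|$ and $a'=|P\setminus O|$. Both are at most $k$, because $n=2k$. Up to a multiple of $\mathbf 1$, which does not affect $\dot p$, there is $\theta\in\{0,1\}$ with
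$$\dot v=\begin{cases}-2\theta(D/k)\mathbf 1_O&\text{if the review is discarded by the trimming,}\\ De_i-\theta(D/k)\mathbf 1_O&\text{if it is a middle review.}\end{cases}$$

In the first case,
$$\|\dot p\|_1=\frac{2\theta\sigma D}k\cdot\frac{2aa'}{a+a'}\le2\sigma D=L.$$
In the second case with $i\notin P$, the same calculation gives at most $L/2$. In the second case with $i\in P$, we have $\mathrm{avg}_P\,\dot v=D(1-\theta a/k)/|P|\ge0$. Then only $\dot p_i$ can be positive, and $\dot p_i\le\sigma D$. Since $\dot p$ sums to zero, $\|\dot p\|_1\le L$.

**Gain.** Let $\eta=mD/k$ and $\delta=\min\{1,1/(\sigma(1+\eta))\}$. Give $k$ candidates the constant row $\delta$ and the others the zero row. For the top set $S$, we have $\beta_S=\eta\delta$. Its members receive probability $(1+\sigma\delta(1+\eta))/2$ under $p$ and $(1+\sigma\delta)/2$ under $q$. The gain in utility is
$$k\delta\cdot\frac{\sigma\delta\eta}2=\frac{Lm\delta^2}4\ge\frac\Delta{(1+\eta)^2}.\qquad∎$$

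### A.4 Mean Utility (Corollary 3)

*Proof.* Let $U(X)$ replace each entry of $X$ by its row mean. This map preserves utilities and does not increase $\|\cdot\|_{1,1}$ distances. Define
$$\bar p(X)=\frac1{n!}\sum_\Pi\Pi^{-1}p(\Pi U(X)),$$
where the sum is over permutation matrices. The rule $\bar p$ is $L$-smooth. It is single-curve because exchanging two tied candidates fixes $U(X)$.

Its regret at $X$ is the average of $\mathrm{Reg}(p;\Pi U(X))$, and $q$ has the same regret on all these matrices. Apply Theorem 1 to $\bar p$ at a matrix with utilities $v$. ∎

### A.5 General Utility Functions (Theorem 4)

*Proof.* Utility varies continuously along a route, so truncating routes shows that $\phi$ is nondecreasing. Appending a segment shows that $\phi(u(y))\le\phi(u(x))+\|x-y\|_1$. Thus $\phi\circ u$ is $1$-Lipschitz, and $q^\phi$ is $L$-smooth by Lemma 11. It is single-curve by definition.

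Fix the route in the statement. Let $\ell(t)$ be the distance traveled when it first reaches utility $t$. For $t\le t'$, append the part between these two first visits to any route ending at utility $t$. This gives
$$\phi(t')\le\phi(t)+\ell(t')-\ell(t).$$
Hence $\ell-\phi$ is nondecreasing and takes values in $[0,\varepsilon]$.

If $n\le N$, the claim follows because regret is at most $k$. Otherwise choose any set $J$ of $N$ candidates as carriers, and apply Lemma 12 with $z_i=\alpha\phi(u_i)$. We track the weighted sum of probabilities, which starts at $w^\top p(X)$.

Move one carrier to the start of each segment. Since $\mathrm{osc}(w)\le1$, Lemma 10 shows that the sum changes by at most $\alpha mN$. Now let the carriers traverse their segments one after another, making two kinds of transfer:

- When the route first reaches utility $u_j$, for $j\in P$, move the weight of candidate $j$ to the active carrier.
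- At the end of each segment but the last, move the active carrier's weight to the next carrier.

Each transfer is between tied candidates, so it preserves the sum.

After candidates $1,\dots,j$ have transferred their weights, the active carrier has weight $-W_j$. The oscillation of the weights is then at most $W_j+1$. At the end, all weights are zero. The route has length at most $m$, so Lemma 10 gives
$$\begin{aligned}
w^\top p(X)&\le\alpha mN+\alpha m+\alpha\sum_{j=1}^{s-1}W_j\big(\ell(u_{j+1})-\ell(u_j)\big)\\
&\le\alpha m(N+1)+\sum_{j=1}^{s-1}W_j(z_{j+1}-z_j)+\alpha\varepsilon n .
\end{aligned}$$
The second line uses $W_j\le n$ and the properties of $\ell-\phi$. Lemma 12 completes the proof. ∎

### A.6 Properties of the Mirror Lottery (Theorem 5, Proposition 6 and Corollary 7)

*Proof of Theorem 5.* Each $f_t$ is $\alpha$-Lipschitz and satisfies $0\le\lambda_t\le f_t\le1$. The target set in step 1 grows with $t$, so $\lambda_t$ and $f_t$ are nonincreasing in $t$. For $t<0$ the target set is empty, so $f_t=1$. For $t\ge1$ it contains $x$, so $f_t=0$.

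Thus $\tau$ is finite, the pointwise limits $f_{\tau\pm}$ exist and are $\alpha$-Lipschitz, and
$$\sum_if_{\tau+}(X_i)\le k\le\sum_if_{\tau-}(X_i).$$
Step 4 is therefore possible. The convex combinations of $f_{t-}$ and $f_{t+}$, over all $t$, are totally ordered, since $f_{t-}\ge f_{t+}\ge f_{t'-}$ for $t<t'$. Apply Lemma 11. ∎

*Proof of Proposition 6.* For part 1, every $t>\tau$ satisfies $\lambda_t(X_i)\le f_t(X_i)\le p_i<1$. So some row within distance $p_i/\alpha$ of $X_i$ has utility at most $2t-u_i$. Let $t\downarrow\tau$. By compactness, some row within that distance has utility at most $2\tau-u_i$. The intermediate value theorem gives a row of utility exactly $2\tau-u_i$ on the segment joining it to $X_i$.

For part 2, let $t<\tau$ and $0<\varepsilon<p_i$. Since $f_t(X_i)\ge p_i$, some row $x$ satisfies
$$\lambda_t(x)-\alpha\|x-X_i\|_1\ge p_i-\varepsilon>0.$$
It follows that $\alpha\|x-X_i\|_1\le1-p_i+\varepsilon$. It also follows that $X_i$ lies outside the target set of $x$, which means $u(x)>2t-u_i$. Let $t\uparrow\tau$ and $\varepsilon\downarrow0$, and conclude as in part 1. ∎

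*Proof of Corollary 7.* If $u_i+u_j\ge2\tau$, then $u_i>\tau$ and $2\tau-u_i\le u_j$. By part 1 of Proposition 6 and continuity, candidate $i$ can reach utility $u_j$ within distance $p_i/\alpha<2/L$. Otherwise $u_j<\tau$ and $2\tau-u_j>u_i$, and part 2 applies to candidate $j$ in the same way. ∎

### A.7 Local Minimax Optimality (Theorem 8)

Fix $X$ and write $p=p^{\mathrm M}(X)$. Let $\tilde p$ be any $L$-smooth rule, and let $M$ be its maximum regret on $\mathcal N(X)$. We show that $\mathrm{Reg}(p^{\mathrm M};X)\le38M$. Subtracting $\tau$ from the utility function changes no regret, so we take $\tau=0$.

**Notation.** Let
$$A=\{i:u_i>0,\ p_i=1\},\qquad B=\{i:u_i<0,\ p_i=0\},$$
and let $F$ contain the remaining candidates. Let $F^+$ and $F^-$ be the members of $F$ with positive and negative utility. Define the nonnegative integers
$$K^+=k-|A|=\sum_{i\in F}p_i,\qquad K^-=n-k-|B|=\sum_{i\in F}(1-p_i).$$
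Their sum is $|F|$.

By Proposition 6, each $i\in F$ has a segment $I_i$ from $X_i$ to a row of utility $-u_i$. Its length is at most $p_i/\alpha$ if $i\in F^+$, and at most $(1-p_i)/\alpha$ if $i\in F^-$. If $u_i=0$, take $I_i=\{X_i\}$. Placing the members of $F$ anywhere on their segments gives a matrix in $\mathcal N(X)$.

Let $u_+$ and $u_-$ be the positive and negative parts of the utility vector, and let $\mathrm{top}_j$ denote the sum of the $j$ largest entries. Then $\mathrm{Reg}(p^{\mathrm M};X)=R^++R^-$, where
$$R^+=\mathrm{top}_k(u_+)-p^\top u_+,\qquad R^-=\mathrm{top}_{n-k}(u_-)-(\mathbf 1-p)^\top u_- .$$
Replacing $(u,p,\tilde p,k)$ by $(-u,\mathbf 1-p,\mathbf 1-\tilde p,n-k)$ preserves regret, smoothness and the stated properties of the segments. It exchanges the superscripts $+$ and $-$. Each bound on $R^+$ below therefore has a counterpart for $R^-$.

**Random perturbations.** Given $G\subseteq F$, choose a high point and a low point on $I_i$ for each $i\in G$, at distance $d_i$ from each other. To *flip* $G$ means to choose between these points using independent fair coins. The other members of $F$ are held at points of utility $0$ unless stated otherwise. Rows in $A\cup B$ do not change.

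Let $\pi_i^+$ and $\pi_i^-$ be the expected values of $\tilde p_i$ given that $i$ is high and low, respectively. Independence and Lemma 10 with $w=e_i$ give
$$\pi_i^+-\pi_i^-\le\alpha d_i.\tag{2}$$

Call $t$ a *cutoff* for a utility vector $v$ if at most $k$ entries exceed $t$ and at most $n-k$ entries are below $t$. The regret of $\tilde p$ on a matrix with utilities $v$ then equals
$$\sum_i\big[(v_i-t)_+(1-\tilde p_i)+(t-v_i)_+\tilde p_i\big].$$
Fix numbers $\kappa_i\ge0$. Suppose that every outcome has a cutoff $t$, possibly depending on the outcome, such that each $i\in G$ has high utility at least $t+\kappa_i$ and low utility at most $t-\kappa_i$. Keep only the terms in $G$, take expectations, and use (2):
$$M\ge\frac12\sum_{i\in G}\kappa_i(1-\pi_i^++\pi_i^-)\ge\frac12\sum_{i\in G}\kappa_i(1-\alpha d_i).\tag{3}$$

**Claim 1.** *If $|F^+|\le jK^-$ for a positive integer $j$, then $R^+\le2jM$.*

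*Proof.* For a set $S$, write $S_t=\{i\in S:u_i>t\}$ and $u(S)=\sum_{i\in S}u_i$. For $G\subseteq F^+$, define
$$H(G)=\int_0^\infty\min\{k-|A_t|,\ |G_t|\}\,dt .$$
The best total utility of at most $k$ members of $A\cup G$ is $u(A)+H(G)$. The function $H$ is subadditive because its integrand is. Also,
$$R^+=H(F^+)-\sum_{i\in F^+}p_iu_i.\tag{4}$$

Take $G\subseteq F^+$ with $|G|\le K^-$, and flip its members between the endpoints of their segments. Let $G'$ be the set of high members. At most $|B|+|G|\le n-k$ utilities are negative, so the optimum equals $u(A)+H(G')$. The sets $G'$ and $G\setminus G'$ have the same distribution, so subadditivity gives $\mathbb E H(G')\ge H(G)/2$.

By (2), the expected utility of $\tilde p$ is at most
$$u(A)+\frac12\sum_{i\in G}u_i(\pi_i^+-\pi_i^-)\le u(A)+\frac12\sum_{i\in G}p_iu_i.$$
Hence $H(G)-\sum_{i\in G}p_iu_i\le2M$. Partition $F^+$ into at most $j$ such sets, and use subadditivity and (4). ∎

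**Claim 2.** *If $|F^+|>2K^-$, then $R^+\le36M$.*

*Proof.* Label $F^+$ as $1,\dots,s$ with $u_1\ge\dots\ge u_s>0$. We have $K^-\ge1$, because it is an integer at least $\sum_{i\le s}(1-p_i)>0$. We also have $K^+\ge s-K^->s/2$. Since $H(F^+)\le u(F^+)$, equation (4) gives
$$R^+\le\sum_{i=1}^s(1-p_i)u_i.$$

For $t\ge0$, put
$$K(t)=n-k-|\{i\in B:u_i<-t\}|\ \ge K^-.$$
Let $g$ be the largest index in $\{1,\dots,s\}$ with $g\le2K(2u_g/3)$. The index $1$ qualifies, so $g$ exists.

*The first $g$ terms.* Split $\{1,\dots,g\}$ into two sets, each of size at most
$$\lceil g/2\rceil\le\min\{K^+,K(2u_g/3)\}.$$
Let $G$ be either set, and flip its members between the endpoints of their segments.

In every outcome, at most $|A|+|G|\le k$ utilities are positive, and at most $n-k$ are below $-2u_g/3$. So the smaller of $0$ and the $k$-th largest utility is a cutoff in $[-2u_g/3,0]$. Since $u_i\ge u_g$ on $G$, inequality (3) applies with $\kappa_i=u_i/3$ and $\alpha d_i\le p_i$. Adding the bounds for the two sets gives
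$$\sum_{i=1}^g(1-p_i)u_i\le12M.$$

*The remaining terms.* If $g=s$, we are done. Otherwise let $c=u_{g+1}$. The remaining terms sum to at most $K^-c$. By maximality of $g$,
$$g+1>2K(2c/3)\ge K^-+K(2c/3).$$
We can therefore choose disjoint sets $G,Q\subseteq\{1,\dots,g+1\}$ with $|G|=K^-$ and $|Q|=K(2c/3)$.

Along each $I_i$ with $i\le g+1$, utility runs from at least $c$ to at most $-c$. The first visits to $0$, $-c/3$ and $-2c/3$ mark off two consecutive pieces of total length at most $1/\alpha$. So either the first pieces or the second pieces have lengths $d_i$ with
$$\sum_{i\in G}\alpha d_i\le K^-/2.$$
Flip $G$ between the endpoints of those pieces. Let $t\in\{-c/6,-c/2\}$ be the midpoint of their endpoint utilities. Hold the members of $Q$ at utility $t$, and the rest of $F\setminus G$ at utility $0$.

At most $|B|+|G|=n-k$ utilities are below $t$. At least
$$|\{i\in B:u_i<-2c/3\}|+|Q|=n-k$$
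utilities are at most $t$, so at most $k$ exceed $t$. Thus $t$ is a cutoff in every outcome. Inequality (3) with $\kappa_i=c/6$ gives $M\ge K^-c/24$. The remaining terms therefore sum to at most $24M$. ∎

*Proof of Theorem 8.* If $|F^+|\le2K^-$ and $|F^-|\le2K^+$, then Claim 1 and its counterpart give $R^++R^-\le8M$.

Otherwise, by symmetry, assume $|F^+|>2K^-$. Claim 2 gives $R^+\le36M$. Moreover,
$$|F^-|\le K^++K^--|F^+|\le K^+,$$
so the counterpart of Claim 1 with $j=1$ gives $R^-\le2M$.

In both cases the regret is at most $38M$. Take the infimum over $\tilde p$. ∎

### A.8 Separation (Proposition 9)

*Proof.* Consider $X(a,a')$ with $a>a'$. Suppose a rule assigns one probability to each group, with the high group's probability larger by $d$. The high group's probability is then $k/n+(1-k/n)d$, so the regret is
$$(a-a')\,k(1-k/n)(1-d).\tag{5}$$
By Corollary 7, the Mirror Lottery has zero regret if neither type of row can reach the other's utility by moving less than $2/L$.

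**Median.** Write $m=2h+1$. Changing the median of a constant row by $\delta$ requires moving at least $h+1$ reviews by at least $\delta$ each. Closing the gap of $1/L$ with one row thus costs at least $(h+1)/L\ge2/L$, so the Mirror Lottery has zero regret.

The Clipped Linear Lottery has $d=1/2$. Equation (5) and Theorem 1 give the lower bound.

If $m\ge7$, each median moves by at most $1/(2L)$ within $\mathcal N(X)$. The original top group then stays optimal throughout $\mathcal N(X)$, so a constant rule shows that $\mathcal M(X)=0$.

**Geometric mean.** Here $2/L=1/4$. Suppose the entries of the constant row $1/2$ move by amounts $\varepsilon_l\ge0$ with $\sum_l\varepsilon_l<1/4$. Their product is at least
$$2^{-m}\prod_l(1-2\varepsilon_l)\ge2^{-m}\Big(1-2\sum_l\varepsilon_l\Big)>2^{-m-1},$$
so the utility stays above $1/4$. Moving the constant row $1/4$ by less than $1/4$ leaves its arithmetic mean, and hence its geometric mean, below $1/2$. So the Mirror Lottery has zero regret.

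Since $\phi(t)=t^m$ and $\alpha=4$, the rule $q^\phi$ has $d\le2^{2-m}$. Equation (5) and Theorem 4 with $N=1$ and $\varepsilon=0$ give the lower bound. ∎
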